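\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{When Can a Transformation of the Cause Reverse the Causal Direction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear causal discovery methods can be applied to nonlinear data by first transforming the hypothesized cause. A wrong transformation is then expected to reveal itself through the rejection of both causal directions. We ask when it can instead produce an exact linear non-Gaussian model in the wrong direction, an error that no diagnostic of the transformed data can detect. Suppose that $Y=f(X)+\epsilon$ with $\epsilon$ independent of $X$, and allow any transformation or noisy proxy of $X$. We prove that a noise distribution admits such a reversal if and only if $\sum_k P(k\le\epsilon<k+1)^{1/2}<\infty$. Thus Student's $t$ noise admits one exactly when it has more than one degree of freedom. The distributions of $f(X)$ that can be reversed are dense if the sum is finite and the characteristic function of $\epsilon$ has no real zero, and are nowhere dense otherwise. Light tails protect the direction: if $f(X)$ has all exponential moments, a reversal forces the noise to be Gaussian, and if $f(X)$ is bounded, there is no reversal under any noise. For Laplace noise we determine all reversible distributions and give an example in closed form.
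\end{abstract}

\section{Introduction}

Observational data can sometimes tell a cause from its effect. Under the Linear Non-Gaussian Acyclic Model (LiNGAM) \cite{shimizu}, the effect is a linear function of the cause plus independent noise, and no such representation exists in the opposite direction. Linearity, however, depends on how the cause is expressed, and this is frequently the analyst's choice. A dose may be passed through a response curve, several measurements may be combined into a score, or an exposure may be replaced by a proxy.

Prakash et al.~\cite{prakash} make this step explicit. Their test-based approach applies the goodness-of-fit and independence test of Sen and Sen \cite{sen} in each direction, and their Causal Direction Detection Rate (CDDR) diagnostic plots the rates of the four possible outcomes against the sample size. To analyze dose-response data they first transform the dose, and they show that the direction is identified when the transformation is correct \cite[Appendix D]{prakash}. An incorrect transformation violates linearity, and the expected sign of this is that both directions are rejected \cite{prakash,prakash2}.

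There is a more serious possibility. An incorrect transformation might destroy the linear model in the true direction and create one in the false direction. The CDDR diagnostic would then show a clear causal direction with no sign of an assumption violation, and more data would only strengthen the wrong conclusion.

Existing identifiability theory suggests that this almost never happens. Extending Hoyer et al.~\cite{hoyer}, Zhang and Hyv\"arinen \cite[Corollary 9]{zhang} show, under regularity conditions, that a backward model can exist only if the noise is Gaussian or belongs to one of two other parametric families. Their argument, however, requires a scalar cause, a smooth positive noise density, and a smooth invertible transformation. It does not cover scores, proxies, or transformations that are not monotone. Identifiability under measurement error has been studied for errors that are additive and independent of the true value \cite{zhangme}.

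In this paper, we remove all restrictions on the transformation and on the distributions, and find a very different picture. The noise distributions that admit a reversal are exactly those whose integer part has finite R\'enyi entropy of order $1/2$. They include every distribution with finite variance, but not the Cauchy distribution. We also determine exactly when the reversible models are dense, and we give sharp tail conditions under which no transformation can mislead. To our knowledge, these questions have not been considered before.

Section \ref{sec:methods} defines reversals and states the main results. Section \ref{sec:examples} gives a complete solution for Laplace noise, treats deterministic transformations of a scalar cause, and returns to dose-response designs. Section \ref{sec:discussion} discusses related work and open questions. The appendix contains full proofs.

\section{Methods}\label{sec:methods}

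In Section \ref{sec:def}, we reduce the problem to a question about two sums with a common term. In Section \ref{sec:noise}, we characterize the noise distributions that admit a reversal. In Section \ref{sec:light}, we consider light tails.

\subsection{Reversals and the Test-based Approach}\label{sec:def}

Throughout, the true direction is $X\to Y$, and
\begin{equation}\label{eq:model}
Y=f(X)+\epsilon,\qquad \epsilon\perp X .
\end{equation}
The cause $X$ takes values in any measurable space, $f$ is real-valued and measurable, and $\epsilon$ is not almost surely constant. We call $U=f(X)$ the \emph{signal}, and write $\mu$ and $\lambda$ for the distributions of $U$ and $\epsilon$. For a finite measure or integrable function $\tau$, let $\hat\tau(s)=\int e^{isx}\tau(dx)$.

An analyst who does not know $f$ chooses a real-valued measurable $g$ and tests
\begin{align*}
H_Y^0&:\ Y-\beta g(X)\perp g(X)\ \text{ for some }\beta\in\R,\\
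H_X^0&:\ g(X)-\gamma Y\perp Y\ \text{ for some }\gamma\in\R .
\end{align*}
The test-based approach reports $Y\to X$ when it rejects $H_Y^0$ and does not reject $H_X^0$. If $H_X^0$ holds with $\gamma=0$, then $g(X)\perp Y$ and both hypotheses are true. We therefore call $g$ a \emph{reversal} if
\begin{equation}\label{eq:rev}
g(X)=\gamma Y+\eta,\qquad \eta\perp Y,\qquad \gamma\neq0 .
\end{equation}
Let $\Rev(\lambda)$ be the set of distributions $\mu$ for which some model \eqref{eq:model} with $f(X)\sim\mu$ and $\epsilon\sim\lambda$ has a reversal. We call these signal distributions \emph{reversible}.

\begin{lemma}\label{lem:reduce}
We have $\mu\in\Rev(\lambda)$ if and only if there are random variables $U\sim\mu$, $\epsilon\sim\lambda$ and $W$ such that
\begin{equation}\label{eq:key}
(U,W)\perp\epsilon\qquad\text{and}\qquad U+\epsilon\perp W+\epsilon .
\end{equation}
If $g$ is a reversal and $Y$ is not Gaussian, then $H_X^0$ is true and $H_Y^0$ is false.
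\end{lemma}

Given \eqref{eq:key}, the reversed variable is $V=U-W$. It can be generated from $U$ and an independent random number, without looking at $Y$. Hence $\mu\in\Rev(\lambda)$ also means that, in the linear model $Y=U+\epsilon$, some proxy for the cause with nondifferential measurement error is an exact linear effect of $Y$.

\begin{remark}\label{rem:cddr}
Suppose that each of the two tests has asymptotic level $\alpha$ when its hypothesis is true and is consistent when it is false. Under a reversal with non-Gaussian $Y$, the probability of reporting $Y\to X$ is asymptotically at least $1-\alpha$, and that of rejecting both directions is asymptotically at most $\alpha$. If instead $\mu\notin\Rev(\lambda)$, the probability of reporting $Y\to X$ tends to $0$ for every $g$ such that $g(X)$ and $Y$ are dependent.
\end{remark}

One family of reversals is elementary. Let $X_1,X_2,\epsilon$ be independent, with $X_2$ and $\epsilon$ Gaussian with the same variance, and take
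\begin{equation}\label{eq:gauss}
f(X)=X_1+X_2,\qquad g(X)=X_1+2X_2 .
\end{equation}
Then $g(X)-Y=X_2-\epsilon$ is independent of $Y$. This is the familiar ambiguity of Gaussian components in linear models \cite[Chapter 10]{klr}. The question is whether non-Gaussian noise removes it.

\subsection{Noise Distributions That Admit a Reversal}\label{sec:noise}

For a finite complex measure $\tau$ on $\R$, define
\[
[\tau]=\sum_{k\in\mathbb Z}|\tau|(I_k)^{1/2},\qquad I_k=[k,k+1).
\]
Then $2\log[\lambda]$ is the R\'enyi entropy of order $1/2$ of $\lfloor\epsilon\rfloor$. Its finiteness does not depend on the unit of measurement. By the Cauchy--Schwarz inequality, it is finite if $E|\epsilon|^{1+\delta}<\infty$ for some $\delta>0$.

\begin{theorem}\label{thm:exist}
The set $\Rev(\lambda)$ is nonempty if and only if $[\lambda]<\infty$.
\end{theorem}

\begin{theorem}\label{thm:dense}
Give the set of probability densities on $\R$ the $L^1$ distance. If $[\lambda]<\infty$ and $\hat\lambda$ has no real zero, the densities in $\Rev(\lambda)$ are dense. In every other case they are nowhere dense.
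\end{theorem}

\begin{proofsketch}
A value of $\epsilon$ near $k$ moves both sums in \eqref{eq:key} by about $k$. Since the sums are independent, $\lambda(I_k)$ is bounded by a product of two summable sequences, which gives $[\lambda]<\infty$. Conversely, we start from a product density with compactly supported Fourier transform and deconvolve the vector $(\epsilon,\epsilon)$. The difficulty is to keep the result nonnegative. We invert $\lambda$ on a bounded range of frequencies by a signed measure $\sigma$ with $[\sigma]<\infty$. This finiteness lets us build a density that changes very little, relative to its own value at every point, under shifts weighted by $|\sigma|$. Using it as one factor of the product preserves positivity. Appendix \ref{app:exist} gives the full proof.
\end{proofsketch}

Table \ref{tab:noise} lists some consequences. For the noise distributions in its first row, every linear model whose cause has a density is arbitrarily close in total variation to one that a proxy reverses exactly. Under Cauchy noise, no cause and no transformation produce a reversal.

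\begin{table}[ht]
\centering
\caption{Reversible signal densities for common noise distributions.}\label{tab:noise}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{10.2cm}|p{4.4cm}}
\hline
\textbf{Noise distribution} & \textbf{Reversible densities}\\ \hline
Gaussian, Laplace, logistic, exponential, Student's $t_\nu$ with $\nu>1$ & Dense\\ \hline
Uniform; equal mixture of $N(-a,1)$ and $N(a,1)$ with $a>0$ & Nonempty, nowhere dense\\ \hline
Student's $t_\nu$ with $\nu\le1$, including Cauchy & Empty\\ \hline
\end{tabular}
\end{table}

\subsection{Signals with Light Tails}\label{sec:light}

By Theorem \ref{thm:exist}, non-Gaussian noise does not by itself protect the direction. It does so when the signal has light tails.

\begin{theorem}\label{thm:light}
Let $U\sim\mu$.
\begin{enumerate}
\item[(a)] If $Ee^{c|U|}<\infty$ for all $c>0$ and $\mu\in\Rev(\lambda)$, then $\lambda$ is Gaussian.
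\item[(b)] If $Ee^{cU^2}<\infty$ for all $c>0$, in particular if $U$ is bounded, then $\mu\notin\Rev(\lambda)$ for every $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Under \eqref{eq:key}, the noise inherits the exponential moments of $U$. Exponential tilting by $Y$ preserves \eqref{eq:key} and leaves the distribution of $W+\epsilon$ unchanged. Every tilt of $\lambda$ is therefore a convolution factor of one fixed distribution. This forces the cumulant generating function of $\epsilon$ to grow at most quadratically, and since that function is entire, it is a quadratic polynomial. The same tilting then bounds the variances of all tilts of $\mu$ from below, which gives (b). See Appendix \ref{app:light}.
\end{proofsketch}

\begin{remark}
Part (a) is a theorem of Darmois--Skitovich type in which only one summand is independent of the others. The pair $(U,W)$ may be arbitrarily dependent, and no moments of $W$ or $\epsilon$ are assumed. Neither tail condition can be weakened to a single value of $c$, however large. For (a), rescale the example in Section \ref{sec:laplace}. For (b), take $X_1$ bounded in \eqref{eq:gauss} and rescale.
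\end{remark}

\section{Examples}\label{sec:examples}

We now show that reversals occur in textbook models, with strong dependence and with all moments finite. The results of this section are exact calculations, proved in Appendix \ref{app:examples}.

\subsection{Laplace Noise}\label{sec:laplace}

\begin{theorem}\label{thm:laplace}
Let $\epsilon$ have density $e^{-|x|}/2$. Then $\mu\in\Rev(\lambda)$ if and only if there is a $c>0$ such that
\begin{equation}\label{eq:dom}
P(U\in A)\ge c\,P(Y\in A)\qquad\text{for all Borel sets }A .
\end{equation}
In that case, the backward error $\eta$ in \eqref{eq:rev} can also be taken to be Laplace.
\end{theorem}

Condition \eqref{eq:dom} holds if $U$ has a density with $p(x-u)\le m(u)p(x)$ for some function $m$ with $Em(\epsilon)<\infty$. This covers every Student's $t$ signal, and every Laplace or logistic signal with scale parameter greater than $1$.

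For a concrete case, let $X$ be Laplace with scale $2$ and let $Y=X+\epsilon$. All LiNGAM assumptions hold. Put $\rho=e^{-|X|/2}$, and suppose that $X$ is recorded as
\begin{equation}\label{eq:proxy}
V=X+\xi\,\sgn(X)\,T,\qquad
P(\xi=j\mid X)=
\begin{cases}
(8-3\rho)/12,& j=1,\\
(4-2\rho)/12,& j=0,\\
5\rho/12,& j=-1,
\end{cases}
\end{equation}
where $T$ is exponential with mean $2$, and $(X,\xi)$, $T$ and $\epsilon$ are independent. This proxy tends to exaggerate large values, and its correlation with $X$ is $5/6$. Nevertheless,
\[
V=Y+\eta,\qquad \eta\perp Y,\qquad \eta\text{ Laplace with scale }2 .
\]
The pair $(V,Y)$ follows an identifiable LiNGAM exactly, and the identified direction is wrong.

\subsection{Deterministic Transformations of a Scalar Cause}

The proxy \eqref{eq:proxy} uses randomness beyond the signal. For a dataset of any given size, this can be dispensed with.

\begin{proposition}\label{prop:scalar}
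Let $Y=X+\epsilon$, where $X\perp\epsilon$ are real-valued and have densities. Let $V$ be a real random variable with $(X,V)\perp\epsilon$. For every $N$ and $\delta>0$, there is a Borel function $g:\R\to\R$ such that $N$ independent copies of $(g(X),Y)$ are within total variation distance $\delta$ of $N$ independent copies of $(V,Y)$.
\end{proposition}

Taking $V$ from \eqref{eq:proxy}, the entire CDDR plot for $(g(X),Y)$ can be coupled to agree, with probability at least $1-\delta$, with the plot for an exact LiNGAM in the wrong direction. This holds for every causal discovery method and every resampling scheme.

\subsection{Dose-Response Designs}

Many dose-response curves are bounded, including the exponential decay fitted to the Rainbow Trout data in \cite{prakash}. If the true curve is bounded and \eqref{eq:model} holds, Theorem \ref{thm:light}(b) shows that no transformation of the dose is a reversal, whatever the distributions of the dose and the noise. This supports the practice in \cite{prakash} even when the fitted curve is wrong.

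It matters here that the transformed variable is the true cause. No noise distribution, not even the Cauchy, protects against transforming the effect.

\begin{proposition}\label{prop:effect}
For every nondegenerate $\lambda$, there is a nondegenerate discrete cause $X$ with all exponential moments such that, for $Y=X+\epsilon$ and $S=\mathbf 1\{Y>0\}$,
\[
X=S+\eta,\qquad \eta\perp S,\qquad P(S=1)=1/2 .
\]
Moreover, there is no $\beta$ for which $S-\beta X\perp X$.
\end{proposition}

The cause in this proposition has the stationary distribution of the up-and-down design of Dixon and Mood \cite{dixon,derman}, which lowers the dose after a response and raises it otherwise. At stationarity, the dose and the binary response follow a LiNGAM in which the response causes the dose.

\section{Discussion}\label{sec:discussion}

We have determined which noise distributions allow a transformation of the cause to pass as a linear effect of its own effect. Since the reversed model holds exactly, the error is equally invisible to other goodness-of-fit tests \cite{schkoda} and to confidence sets for causal orderings \cite{wang}. It has to be excluded by assumption. Theorem \ref{thm:light} supplies assumptions that do not involve the transformation, while the results of \cite{hoyer,zhang} restrict the transformation instead. Those results also allow the backward model to be nonlinear in $Y$, which ours do not.

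Our proofs use several earlier ideas. Lemma \ref{lem:inverse} follows the usual localization proof of Wiener's lemma \cite{wiener}, whose extension to $\ell^p$ with $p<1$ is due to \.Zelazko \cite{zelazko}. Ruzsa and Sz\'ekely \cite{ruzsa} made a signed measure positive by convolving it with a well-spread distribution; see also Pomatto et al.~\cite{pomatto}. Our problem differs in that the spreading distribution must be a product on the plane while the signed measure lies on the diagonal. This constraint produces the exponent $1/2$. Deducing Gaussianity from a zero-free entire transform of controlled growth is the classical route to Cram\'er's theorem.

Our results concern the existence of reversals. They do not say that a transformation chosen in practice is likely to be one. The function in Proposition \ref{prop:scalar} oscillates rapidly, and the general construction, unlike \eqref{eq:proxy}, may give a proxy that is only weakly related to the cause. It remains open how strongly a reversal can be correlated with a given signal. We have also described a nonempty $\Rev(\lambda)$ completely only for Laplace noise, and a description for Gaussian noise would be of particular interest.

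\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

Given a reversal, put $W=f(X)-g(X)/\gamma$. Then $(U,W)\perp\epsilon$, and $W+\epsilon=-\eta/\gamma$ is independent of $Y=U+\epsilon$. Conversely, given \eqref{eq:key}, take $X=(U,W)$, $f(X)=U$ and $g(X)=U-W=Y-(W+\epsilon)$.

For the last claim we use the Darmois--Skitovich theorem \cite[Chapter 3]{klr}: if two linear forms in finitely many independent random variables are independent, then every variable with a nonzero coefficient in both forms is Gaussian or constant. Suppose that
\[
Y-\beta g(X)=(1-\beta\gamma)Y-\beta\eta\quad\text{is independent of}\quad g(X)=\gamma Y+\eta .
\]
If $\beta\gamma\ne1$, the nondegenerate variable $Y$ is Gaussian, contrary to assumption. If $\beta\gamma=1$, then $\eta\perp g(X)$. Writing $\phi$ for characteristic functions, we get $\phi_{\gamma Y}=\phi_{g(X)}\overline{\phi_\eta}=\phi_{\gamma Y}|\phi_\eta|^2$. Hence $|\phi_\eta|=1$ near $0$, and $\eta$ is constant. This is impossible because $-\eta/\gamma=W+\epsilon$ has the nondegenerate independent summand $\epsilon$. \qed

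\medskip
From now on we write $Y=U+\epsilon$ and $Z=W+\epsilon$. Computing the characteristic function of $(Y,Z)$ under \eqref{eq:key} in two ways gives
\begin{equation}\label{eq:cf}
E\big[e^{isU+itW}\big]\,\hat\lambda(s+t)=\hat\mu(s)\,\hat\lambda(s)\,\phi_Z(t),\qquad s,t\in\R .
\end{equation}

\section{Proofs of Theorems \ref{thm:exist} and \ref{thm:dense}}\label{app:exist}

\subsection{Preliminary Results}

Let $\A$ be the set of finite complex measures $\tau$ with $[\tau]<\infty$. We identify an integrable function with the measure having that density. A function bounded in modulus by $b(1+|x|)^{-4}$ has $[\,\cdot\,]\le C\sqrt b$ for an absolute constant $C$, so $\A$ contains the Schwartz functions. Let $\|\tau\|$ be the total variation norm, and let $\tau_L$ be the image of $\tau$ under $x\mapsto x/L$. Subadditivity of the square root gives
\[
\Big[\sum_j\tau_j\Big]\le\sum_j[\tau_j],\qquad [c\tau]=|c|^{1/2}[\tau],\qquad \|\tau\|\le[\tau]^2 .
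\]
We also have, for $L\ge1$,
\begin{equation}\label{eq:alg}
[\tau*\tau']\le2[\tau][\tau'],\qquad [\tau_L]\le2[\tau],\qquad [\tau]\le(L+2)[\tau_L].
\end{equation}
To see this, split each measure into its restrictions to the cells $I_k$. The sets $I_j+I_k$ and $I_k/L$ meet at most two cells, and $LI_k$ meets at most $L+2$. Thus $\A$ is closed under convolution and dilation, as well as under multiplication by $e^{isx}$. If $[\rho]\le1/4$, then $[\rho^{*j}]\le2^{-j}$, so
\begin{equation}\label{eq:neumann}
G=\sum_{j\ge0}\rho^{*j}\in\A\qquad\text{and}\qquad G=\delta_0+\rho*G .
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $\lambda\in\A$ be a probability measure such that $\hat\lambda$ has no zero in $[-B,B]$. Then there is a real signed measure $\sigma\in\A$ with $\hat\sigma\hat\lambda=1$ on $[-B,B]$.
\end{lemma}

\begin{proof}
Fix $s_0\in[-B,B]$ and put $\nu(du)=e^{is_0u}\lambda(du)/\hat\lambda(s_0)$, so that $\nu\in\A$ and $\nu(\R)=1$. Let $\chi$ be a Schwartz function with $\hat\chi=1$ on $[-1,1]$. For $L\ge R\ge1$, define
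\[
\rho(x)=\int\{\chi(x)-\chi(x-u/L)\}\,\nu(du),\qquad\text{so that}\qquad \hat\rho(s)=\hat\chi(s)\{1-\hat\nu(s/L)\}.
\]
By the mean value theorem, the integral over $|u|\le R$ is at most $C_\chi\|\nu\|(R/L)(1+|x|)^{-4}$ in modulus. Let $\nu'$ be the restriction of $\nu$ to $|u|>R$. The rest of the integral is $\nu'(\R)\chi-\chi*\nu'_L$. Hence \eqref{eq:alg} gives
\[
[\rho]\le C\,(C_\chi\|\nu\|R/L)^{1/2}+5[\chi][\nu'] .
\]
Since $[\nu']\to0$ as $R\to\infty$, we can choose $R$ and then $L$ so that $[\rho]\le1/4$. The measure $G$ in \eqref{eq:neumann} then satisfies $\hat G(s)\hat\nu(s/L)=1$ for $|s|\le1$. It follows that $s\mapsto\hat G(L(s-s_0))/\hat\lambda(s_0)$ is the transform of an element of $\A$, and that it equals $1/\hat\lambda(s)$ for $|s-s_0|<1/L$.

Cover $[-B,B]$ by finitely many such intervals, with local inverses $\sigma_1,\dots,\sigma_n\in\A$. Choose Schwartz functions $\chi_j$ whose transforms are supported in the respective intervals and sum to $1$ on $[-B,B]$. Then $\sum_j\chi_j*\sigma_j\in\A$ has transform $1/\hat\lambda$ on $[-B,B]$. So does its real part, because $\hat\lambda(-s)=\overline{\hat\lambda(s)}$.
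\end{proof}

\begin{lemma}\label{lem:flat}
Let $\tau\in\A$ be nonnegative and let $\theta>0$. There is a bounded, continuous, strictly positive probability density $q$, with $\hat q=0$ outside $[-\theta,\theta]$, such that
\begin{equation}\label{eq:flat}
\Big(\int\{q(z-u)-q(z)\}^2\,\tau(du)\Big)^{1/2}\le\theta\,q(z)\qquad\text{for all }z\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Put $m=4/\theta^2$. Let $\tau'$ be the restriction of $\tau$ to $|u|>R$, with $R$ so large that $[m\tau']\le1/4$. In particular, $\|\tau'\|\le1/m$. Let $G\ge\delta_0$ be given by \eqref{eq:neumann} with $\rho=m\tau'$. For $L>0$, define
\[
w(z)=\Big(\int e^{-2|z-u|/L}\,G(du)\Big)^{1/2}.
\]
This function is positive and bounded, and $\log w$ is Lipschitz with constant $1/L$. It is integrable because $[G]<\infty$ and
\[
w(z)\le e^{1/L}\sum_kG(I_k)^{1/2}e^{-|z-k|/L}.
\]
From $m\tau'*G\le G$ we get $\int w(z-u)^2\tau'(du)\le w(z)^2/m$. Use the Lipschitz bound when $|u|\le R$, and the inequality $(a-b)^2\le a^2+b^2$ for $a,b\ge0$ when $|u|>R$. This gives
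\[
\int\{w(z-u)-w(z)\}^2\,\tau(du)\le\Big\{(e^{R/L}-1)^2\|\tau\|+\frac2m\Big\}\,w(z)^2 .
\]
Since $2/m=\theta^2/2$, the function $w$ satisfies \eqref{eq:flat} for large $L$.

Let $K$ be a probability density with $\hat K=0$ outside $[-\theta,\theta]$, such as a Fej\'er kernel. By Minkowski's integral inequality, $w*K$ also satisfies \eqref{eq:flat}. Take $q=(w*K)/\int w$.
\end{proof}

\begin{lemma}\label{lem:construct}
Suppose that $[\lambda]<\infty$ and that $\hat\lambda$ has no zero in $[-B,B]$. Then every probability density $p_0$ with $\hat p_0=0$ outside $[-B,B]$ is an $L^1$ limit of densities in $\Rev(\lambda)$.
\end{lemma}

\begin{proof}
By continuity, $\hat\lambda$ has no zero in $[-B',B']$ for some $B'>B$. Let $\sigma$ be given by Lemma \ref{lem:inverse} for this larger interval, and put $\tau=\lambda*|\sigma|\in\A$.

\emph{Step 1: the signal.} Let $q_1$ be given by Lemma \ref{lem:flat} for $\tau$ and $\theta=1$. Then
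\[
\|q_1(x-\cdot)\|_{L^2(\tau)}\le(1+\|\tau\|^{1/2})\,q_1(x)\qquad\text{for all }x .
\]
For $0<h<1$, define the probability densities
\[
v_h=\frac{1-h}{2h}\mathbf 1_{[-h,h]}+hq_1,\qquad p=p_0*v_h .
\]
As $h\to0$, we have $p\to p_0$ in $L^1$. It suffices to fix $h$ and show that $p\in\Rev(\lambda)$.

Since $q_1$ is continuous and positive, the ratio $v_h/q_1$ is bounded above and below by positive constants. Hence there is a finite $C$ with $\|v_h(x-\cdot)\|_{L^2(\tau)}\le Cv_h(x)$ for all $x$. By Minkowski's integral inequality, the same bound holds for $p$. Put $r=p*\lambda$. Jensen's inequality gives $r^2\le p^2*\lambda$, so
\begin{equation}\label{eq:rbound}
\int r(x-u)^2\,|\sigma|(du)\le\int p(x-u)^2\,\tau(du)\le C^2p(x)^2 .
\end{equation}
The functions $p$, $r$ and $r*\sigma$ are bounded, continuous and integrable. Since $\hat p$ vanishes outside $[-B,B]$, we have $\hat r\hat\sigma=\hat p$. Therefore $r*\sigma=p$ everywhere.

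\emph{Step 2: the joint density of $(U,W)$.} Let $q$ be given by Lemma \ref{lem:flat} for the measure $|\sigma|$ and $\theta=\min(1/C,\,B'-B)$. Define the real integrable function
\[
J(x,z)=\int r(x-u)\,q(z-u)\,\sigma(du).
\]
By $r*\sigma=p$, the Cauchy--Schwarz inequality, \eqref{eq:rbound} and \eqref{eq:flat},
\[
|J(x,z)-p(x)q(z)|=\Big|\int r(x-u)\{q(z-u)-q(z)\}\,\sigma(du)\Big|\le C\theta\,p(x)q(z)\le p(x)q(z).
\]
Thus $J\ge0$. Also $\int J(x,z)\,dz=(r*\sigma)(x)=p(x)$, so $J$ is a probability density with first marginal $p$.

\emph{Step 3: independence.} Let $(U,W)$ have density $J$ and be independent of $\epsilon$. The characteristic function of $(U+\epsilon,W+\epsilon)$ is
\[
\hat r(s)\,\hat q(t)\,\hat\sigma(s+t)\,\hat\lambda(s+t).
\]
Whenever $\hat r(s)\hat q(t)\ne0$, we have $|s+t|\le B+\theta\le B'$, and the last two factors multiply to $1$. The characteristic function therefore equals $\hat r(s)\hat q(t)$ everywhere, which proves \eqref{eq:key}.
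\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

Suppose that $[\lambda]<\infty$. For small $B>0$, the function $\hat\lambda$ has no zero in $[-B,B]$. Lemma \ref{lem:construct}, with a Fej\'er kernel as $p_0$, shows that $\Rev(\lambda)$ contains a density.

Conversely, assume \eqref{eq:key}. Choose integers $a,b$ with $c=P(U\in I_a,\,W\in I_b)>0$. For every integer $k$,
\[
c\,\lambda(I_k)=P(U\in I_a,\,W\in I_b,\,\epsilon\in I_k)\le P(Y\in I_a+I_k)\,P(Z\in I_b+I_k).
\]
The sets $I_a+I_k$ are half-open intervals of length $2$, so each factor on the right sums to $2$ over $k$. Taking square roots and applying the Cauchy--Schwarz inequality gives $\sqrt c\,[\lambda]\le2$. \qed

\subsection{Proof of Theorem \ref{thm:dense}}

Every probability density is the $L^1$ limit of its convolutions with Fej\'er kernels, and these have compactly supported transforms. If $[\lambda]<\infty$ and $\hat\lambda$ has no real zero, density follows from Lemma \ref{lem:construct}. If $[\lambda]=\infty$, then $\Rev(\lambda)$ is empty.

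Suppose finally that $\hat\lambda$ has a real zero, and let $s_0$ be its smallest positive zero. Let $\mu\in\Rev(\lambda)$, and put $s=s_0-t$ in \eqref{eq:cf}. The left side vanishes. For small $t>0$, both $\hat\lambda(s_0-t)$ and $\phi_Z(t)$ are nonzero, so $\hat\mu(s_0-t)=0$. By continuity, $\hat\mu(s_0)=0$. The densities with $\hat p(s_0)=0$ form a closed set. Its interior is empty, since mixing such a density with any positive proportion of a Gaussian density destroys the zero. \qed

\section{Proof of Theorem \ref{thm:light}}\label{app:light}

Assume \eqref{eq:key}, and suppose that $Ee^{sU}<\infty$ for all real $s$.

\emph{Step 1: the noise has all exponential moments.} Fix a real $s$, and choose $R$ with $P(|Z|\le R)\ge1/2$. Put
\[
b=E[e^{sU}\wedge1]>0,\qquad h(x)=E\big[(e^{sU}\vee1)\,\mathbf 1\{|W+x|\le R\}\big],\qquad A_n=E[e^{s\epsilon}\wedge n].
\]
The function $h$ is bounded, and by dominated convergence it tends to $0$ as $|x|\to\infty$. Choose $x_0$ such that $h(x)\le b/4$ for $|x|>x_0$. We have
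\[
(e^{sU}\wedge1)(e^{s\epsilon}\wedge n)\le e^{sY}\wedge n\le(e^{sU}\vee1)(e^{s\epsilon}\wedge n).
\]
The two independence relations in \eqref{eq:key} now give
\[
\frac b2A_n\le E\big[(e^{sY}\wedge n)\,\mathbf 1\{|Z|\le R\}\big]\le E\big[(e^{s\epsilon}\wedge n)\,h(\epsilon)\big]\le\frac b4A_n+\|h\|_\infty e^{|s|x_0}.
\]
Thus $A_n$ is bounded in $n$, and $Ee^{s\epsilon}<\infty$. It follows that $M(\zeta)=Ee^{\zeta\epsilon}$ and $Ee^{\zeta Y}$ are entire functions of $\zeta$.

\emph{Step 2: $M$ has no zero.} As in \eqref{eq:cf}, for complex $\zeta$ and real $t$,
\[
E\big[e^{\zeta U+itW}\big]\,M(\zeta+it)=E\big[e^{\zeta Y}\big]\,\phi_Z(t).
\]
Choose $t_0>0$ such that $|\phi_Z(t)|\ge1/2$ for $|t|\le t_0$. If $M(\zeta_0)=0$, then $Ee^{\zeta Y}$ vanishes on the segment $\{\zeta_0-it:|t|\le t_0\}$ and hence everywhere, which is false at $\zeta=0$. So $M=e^\kappa$ for an entire function $\kappa$ with $\kappa(0)=0$. On the real line, $\kappa$ is real and convex.

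\emph{Step 3: $\kappa$ is quadratic.} For real $s$, define $dP_s=e^{sY}dP/Ee^{sY}$. This density is proportional to $e^{sU}e^{s\epsilon}$. Under $P_s$, therefore, $(U,W)\perp\epsilon$ still holds, and the distributions of $U$ and $\epsilon$ are the exponential tilts of $\mu$ and $\lambda$. The density is also a function of $Y$ alone, so $Y\perp Z$ still holds and the distribution of $Z$ is unchanged. For $|t|\le t_0$, we obtain
\[
\frac12\le|\phi_Z(t)|=|E_se^{itW}|\,|E_se^{it\epsilon}|\le\frac{|M(s+it)|}{M(s)}\le1 .
\]
Hence $D(s,t)=\kappa(s)-\operatorname{Re}\kappa(s+it)$ lies in $[0,\log2]$ on the strip $\R\times[-t_0,t_0]$. Since $\operatorname{Re}\kappa$ is harmonic, the Laplacian of $D$ is $\Delta D(s,t)=\kappa''(s)\ge0$.

Fix a smooth $\psi\ge0$ with compact support in $\R\times(-t_0,t_0)$ such that $\int\psi(s,t)\,dt\ge1$ for $s\in[0,1]$. For every real $a$, integration by parts gives
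\[
\kappa'(a+1)-\kappa'(a)\le\iint\kappa''(s)\,\psi(s-a,t)\,ds\,dt=\iint D(s,t)\,\Delta\psi(s-a,t)\,ds\,dt\le\|\Delta\psi\|_1\log2 .
\]
As $\kappa'$ is nondecreasing, this implies $\kappa(s)\le C(1+s^2)$ for real $s$. Then $\operatorname{Re}\kappa(\zeta)\le\kappa(\operatorname{Re}\zeta)\le C(1+|\zeta|^2)$ for all complex $\zeta$. By the Borel--Carath\'eodory inequality and Cauchy's estimates, $\kappa$ is a polynomial of degree at most $2$. So $\epsilon$ is Gaussian, which proves (a).

\emph{Step 4: the tails of the signal.} Let $v>0$ be the variance of $\epsilon$. Under every $P_s$, the noise is Gaussian with the same variance. Apply \eqref{eq:cf} under $P_s$ at the point $(\omega,t_0)$, where $\omega>0$, and take absolute values:
\[
\tfrac12\,|E_se^{i\omega U}|\,e^{-v\omega^2/2}\le e^{-v(\omega+t_0)^2/2},\qquad\text{so}\qquad|E_se^{i\omega U}|\le2e^{-vt_0\omega}.
\]
Fix $\omega$ so large that the last bound is at most $1/2$. Since $|E_se^{i\omega U}|\ge1-\omega^2\Var_s(U)/2$, we get
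\[
\frac{d^2}{ds^2}\log Ee^{sU}=\Var_s(U)\ge\omega^{-2}\qquad\text{for all }s .
\]
Therefore $\log Ee^{sU}\ge sEU+s^2/(2\omega^2)$. On the other hand, $sU\le cU^2+s^2/(4c)$ gives $\log Ee^{sU}\le\log Ee^{cU^2}+s^2/(4c)$. Letting $s\to\infty$ shows that $Ee^{cU^2}=\infty$ for $c>\omega^2/2$. A signal satisfying the hypothesis of (b) has all exponential moments, so it cannot be reversible. \qed

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

\subsection{Proof of Theorem \ref{thm:laplace}}

Here $\hat\lambda(s)=1/(1+s^2)$. The density $r(x)=\frac12\int e^{-|x-u|}\mu(du)$ of $Y$ is absolutely continuous, with $|r'|\le r$ almost everywhere, and $\hat\mu(s)=(1+s^2)\hat r(s)$.

\emph{Necessity.} Assume \eqref{eq:key}, and fix $t\ne0$ with $\phi_Z(t)\ne0$. Equation \eqref{eq:cf} becomes
\[
E\big[e^{isU}e^{itW}/\phi_Z(t)\big]=\{1+(s+t)^2\}\,\hat r(s).
\]
Averaging this with the same identity at $-t$ gives
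\[
E\big[e^{isU}\operatorname{Re}\{e^{itW}/\phi_Z(t)\}\big]=\hat\mu(s)+t^2\hat r(s).
\]
By uniqueness of Fourier transforms, for every Borel set $A$,
\[
P(U\in A)+t^2P(Y\in A)=E\big[\mathbf 1_A(U)\operatorname{Re}\{e^{itW}/\phi_Z(t)\}\big]\le P(U\in A)/|\phi_Z(t)| .
\]
So \eqref{eq:dom} holds with $c=t^2|\phi_Z(t)|$.

\emph{Sufficiency.} For $a>0$, let $q(z)=(a/2)e^{-a|z|}$. In the sense of distributions, $r-r''=\mu$, $q'=-a\sgn(z)q$ and $q''=a^2(q-\delta_0)$. Hence $J=\{1-(\partial_x+\partial_z)^2\}\,r(x)q(z)$ is the finite signed measure
\begin{equation}\label{eq:J}
J(dx,dz)=a^2r(x)\,dx\,\delta_0(dz)+\big\{\mu(dx)-a^2r(x)\,dx+2a\sgn(z)\,r'(x)\,dx\big\}\,q(z)\,dz .
\end{equation}
Its first marginal is $\mu$, and its transform is $\hat r(s)\hat q(t)/\hat\lambda(s+t)$. Whenever $J\ge0$, a pair $(U,W)\sim J$ independent of $\epsilon$ therefore satisfies \eqref{eq:key}, and $Z$ has the Laplace density $q$. Under \eqref{eq:dom}, we have $J\ge0$ as soon as $a^2+2a\le c$. \qed

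\medskip
To verify \eqref{eq:proxy}, write $\rho=e^{-|x|/2}$. The signal density is $\rho/4$, and
\[
r(x)=\rho(2-\rho)/6,\qquad r'(x)=-\sgn(x)\,\rho(1-\rho)/6 .
\]
Take $a=1/2$ in \eqref{eq:J} and divide by $\rho/4$. Given $U=x$, the variable $W$ is $0$ with weight $(4-2\rho)/12$, has the sign of $x$ with weight $5\rho/12$, and has the opposite sign with weight $(8-3\rho)/12$. These weights are nonnegative, so $J\ge0$. In the last two cases, $|W|$ is exponential with mean $2$. Thus $V=U-W$ is the proxy \eqref{eq:proxy}, and $\eta=-Z$ is Laplace with scale $2$. Finally, $\Var(U)=8$, $\Var(V)=10+8$ and $\operatorname{Cov}(U,V)=\operatorname{Cov}(Y,V)=10$, so the correlation is $5/6$.

\subsection{Proof of Proposition \ref{prop:scalar}}

Let $\bar X=h\lfloor X/h\rfloor$. For each integer $k$ with $P(\bar X=kh)>0$, let $F_k$ be the conditional distribution function of $X$ and $Q_k$ the conditional quantile function of $V$, given $\bar X=kh$. Define $g=Q_k\circ F_k$ on the part of $[kh,(k+1)h)$ where $0<F_k<1$, and set $g=0$ at all remaining points. Each $F_k$ is continuous, so $(g(X),\bar X)$ and $(V,\bar X)$ have the same distribution. Both pairs are independent of $\epsilon$. Hence $(g(X),\bar X+\epsilon)$ and $(V,\bar X+\epsilon)$ have the same distribution.

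By conditioning on $(X,V)$, replacing $\bar X+\epsilon$ with $Y$ in either pair changes its distribution by at most
\[
d(h)=\sup_{|u|\le h}\operatorname{TV}(\epsilon+u,\,\epsilon)
\]
in total variation. The two samples of size $N$ are therefore within $2Nd(h)$. Since $\epsilon$ has a density, $d(h)\to0$ as $h\to0$. \qed

\subsection{Proof of Proposition \ref{prop:effect}}

The function $F(x)=P(x+\epsilon>0)$ is nondecreasing, with limits $0$ and $1$. Since $\epsilon$ is nondegenerate, there is an $x_0$ with $0<F(x_0)<1$. Starting from $\pi(x_0)=1$, define $\pi\ge0$ on $x_0+\mathbb Z$ by
\begin{equation}\label{eq:balance}
\pi(x)\{1-F(x)\}=\pi(x+1)F(x+1).
\end{equation}
Moving right from $x_0$, we divide only by numbers that are at least $F(x_0)$. Moving left, we divide only by numbers that are at least $1-F(x_0)$. In both directions, the factor by which $\pi$ is multiplied at each step tends to $0$. Hence $\pi$ can be normalized to a distribution with all exponential moments. It is nondegenerate because $\pi(x_0+1)>0$.

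Let $X\sim\pi$ and $\eta=X-S$. The left side of \eqref{eq:balance} is $P(\eta=x,\,S=0)$, and the right side is $P(\eta=x,\,S=1)$. So $\eta\perp S$ and $P(S=1)=1/2$. The variable $S$ is not Gaussian, and $\eta$ takes both $x_0$ and $x_0-1$ with positive probability. The argument in Appendix \ref{app:reduce}, applied to $X=S+\eta$, therefore excludes $S-\beta X\perp X$ for every $\beta$. \qed

\end{document}
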